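\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\optz}{\mathrm{OPT}_{\ell_0}}
\newcommand{\optm}{\mathrm{OPT}_{M,\delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lone}[1]{\|#1\|_{L^1}}
\newcommand{\Ltwo}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\begin{document}

\title{Sparse principal component analysis and its lifted $\ell_1$-relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse principal component analysis (SPCA) looks for a direction of maximum variance that uses at most $k$ of $n$ features. Its $\ell_1$-relaxation overestimates this variance by a factor of at most $2$, and the constant is known to be tight. We ask whether the constant can be improved by running the relaxation on $N$ derived features, which are linear combinations of the original ones, chosen independently of the data. We give the exact answer in the regime $k\to\infty$, $n/k\to\infty$. With at most $\binom nk^{\gamma}$ derived features, the best worst-case variance ratio tends to $2$ for $0<\gamma\le 1/3$, and to $(1+\gamma)^2/(4\gamma^2+(1-\gamma)^2)$ for $1/3\le\gamma\le1$. In this regime the plain relaxation therefore remains asymptotically optimal until the number of features exceeds the cube root of the number of supports. The lower bound is unconditional and holds already for covariance matrices of rank one.

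\smallskip
\noindent\textbf{Keywords.} Principal component analysis, Sparsity, $\ell_1$-relaxation, Extended formulations
\end{abstract}

\section{Introduction}

\paragraph{Sparse principal component analysis (SPCA).}
Let $Y$ be a centered data matrix with $m$ samples and $n$ features, and let $A=\frac1mY^\top Y$ be its covariance matrix. A principal component is easier to interpret when it involves few features. SPCA imposes this requirement directly:
\begin{equation}\label{eq:l0}
\max_x~~x^\top Ax\quad\text{s.t.}\quad \|x\|_2\le1,~~\|x\|_0\le k,
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. The problem is NP-hard; see~\cite{CPR} for results on its approximability.

\paragraph{The $\ell_1$-relaxation and its gap.}
Following Jolliffe, Trendafilov and Uddin~\cite{JTU}, one often bounds the $\ell_1$-norm of the loadings instead:
\begin{equation}\label{eq:l1}
\max_x~~x^\top Ax\quad\text{s.t.}\quad \|x\|_2\le1,~~\|x\|_1\le\delta .
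\end{equation}
For $\delta=\sqrt k$ this is a relaxation of~\eqref{eq:l0}. It is still a hard problem~\cite{LX}, but it has dedicated local methods~\cite{JTU,WTH} and integer programming methods for dual bounds~\cite{DMW}.

Dey, Mazumder, Molinaro and Wang~\cite{DMMW} proved that, for $k\ge15$ and all data, the square roots of the two optimal values are within a factor $2.95$. Their theorem allows any semi-norm as the objective, and they asked for the best constant. A lemma of Plan and Vershynin~\cite[Lemma 3.1]{PV} gives the constant $2$, and~\cite{DMW} gives $1+\sqrt{k/(k+1)}$. The best constant valid for all $n$ and $k$ is $\sqrt2$, or $2$ in terms of variance. This follows from the comparison between the $k$-support norm and the elastic net by Argyriou, Foygel and Srebro~\cite[Section 3]{AFS}. So a better analysis of~\eqref{eq:l1} cannot improve the constant further.

\paragraph{Running the relaxation on derived features.}
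One can still change the input to the relaxation. Fix a matrix $M\in\R^{n\times N}$ and a radius $\delta$, solve~\eqref{eq:l1} for the data matrix $YM$, and map its solution $z$ back to $x=Mz$. We call $(M,\delta)$ a \emph{lift} of size $N$. Lifts include rescaling, duplicating and rotating the features, expanding them in an overcomplete dictionary, and adding sums of groups of features. Any solver for~\eqref{eq:l1} applies to the lifted problem without change.

A large enough lift closes the gap: take $\delta=1$, and let the columns of $M$ be a fine net of the $k$-sparse unit vectors. This amounts to listing all $\binom nk$ supports. The question is how much a smaller lift can achieve.

\paragraph{Our result: the trade-off between size and gap.}
\emph{We prove that, as $k\to\infty$ and $n/k\to\infty$, no data-independent lift of size at most $\binom nk^{1/3}$ improves the worst-case variance ratio $2$ by a constant. The exponent $1/3$ is sharp, and for each $\gamma\in(1/3,1]$ we find the limiting optimal ratio for lifts of size at most $\binom nk^\gamma$.} The two limits may be taken at arbitrary relative speeds.

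It is useful to compare this with other kinds of lifting. The Euclidean ball is approximated to any fixed accuracy by projections of polytopes with polynomially many facets~\cite{BN}. The convex hull of the feasible set of~\eqref{eq:l0} has an exact second-order cone description of size $O(n)$, by the perspective reformulation~\cite{GL}. The obstruction that we find is therefore specific to problems of the form~\eqref{eq:l1}. On the other hand, it does not follow from lower bounds on the number of vertices of approximating polytopes (see~\cite{BV} for a survey). Those bounds cover the case $\delta\le1$, where the feasible set is a cross-polytope. With the Euclidean constraint active, $N=n$ already gives a constant factor.

The closest earlier result is that of~\cite{AFS}, which treats $M=I$ and $\delta=\sqrt k$. Its tight example has one large coordinate and many small ones, and Lemma~\ref{lem:spike} below adapts this example to arbitrary lifts. We also use an argument of Montgomery-Smith~\cite{MS} for Rademacher sums. Lemma~\ref{lem:interaction} is in the spirit of the bounds for random submatrices in~\cite{BT,RV}, and uses their decoupling step. We are not aware of earlier bounds for general lifts of~\eqref{eq:l1}.

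\section{Main results}

We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The $i$-th unit vector is $e_i$, and $x_J$ is the restriction of $x$ to the coordinates in $J$. As in~\cite{DMMW}, the objective may be any semi-norm $\phi$ on $\R^n$:
\begin{align}
\optz&\triangleq\max\{\phi(x):\|x\|_2\le1,\ \|x\|_0\le k\},\tag{Semi-norm SPCA}\\
\optm&\triangleq\max\{\phi(Mz):\|z\|_2\le1,\ \|z\|_1\le\delta\}.\tag{Lifted relaxation}
\end{align}
A lift $(M,\delta)$, with $\delta>0$, has \emph{factor} $\rho$ if
\begin{equation}\label{eq:factor}
\optz\le\optm\le\rho\cdot\optz\qquad\text{for every semi-norm }\phi .
\end{equation}
The corresponding variance ratio is $\rho^2$. Since $M$ may be rescaled, having the constant $1$ in the first inequality is only a normalization. By~\cite[Proposition 3.1]{AFS}, the set $\{x:\|x\|_2\le1,\|x\|_1\le\sqrt k\}$ lies in $\sqrt2$ times the convex hull of the $k$-sparse unit vectors. Hence $(I,\sqrt k)$ has factor $\sqrt2$.

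Define the continuous, non-increasing function
\[
\rho_*(\gamma)\triangleq
\begin{cases}
\sqrt2,&0<\gamma\le\frac13,\\[1mm]
\dfrac{1+\gamma}{\sqrt{4\gamma^2+(1-\gamma)^2}},&\frac13\le\gamma\le1.
\end{cases}
\]
Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,1)$ and $1\le\rho<\rho_*(\gamma)$. There is a constant $C=C(\gamma,\rho)$ such that, for $k\ge C$ and $n\ge Ck$, no lift of size $N\le\binom nk^\gamma$ has factor $\rho$. Moreover, each such lift violates~\eqref{eq:factor} with $\phi=\|\cdot\|_A$ for some positive semidefinite matrix $A$ of rank one.
\end{theorem}

Here is the idea of the proof. The lifted problem has an $\ell_2$ budget and an $\ell_1$ budget, and with them it must produce a random $k$-sparse vector whose nonzero entries have equal magnitude. We show that only two kinds of columns help.

Columns of the first kind have a large entry at one coordinate of the support. They also allow the relaxation to spend its $\ell_2$ budget on a single coordinate, and its $\ell_1$ budget on very many others. This is the source of the factor $\sqrt2$.

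Columns of the second kind are correlated with a constant fraction of the support, which by counting is at most about $\gamma$. Such columns come in large clusters, so averaging over a cluster uses almost none of the $\ell_2$ budget. The relaxation can then add columns of the first kind on the \emph{same} coordinates, and overshoot again. Balancing the two ways of overshooting gives $\rho_*$.

\medskip
The next theorem shows that this bound is attained.

\begin{theorem}\label{thm:upper}
Let $d,k,n$ be integers with $k/3\le d<k\le n$, and let $\e\in(0,\frac12)$. There is a lift with factor $\rho_*(d/k)/(1-2\e)$ and size
\[
N\le n+\left\lceil\frac{4k^3}{\e^2}\right\rceil\left(\frac3\e\right)^d\binom nd .
\]
\end{theorem}

\begin{corollary}\label{cor:limit}
Fix $\gamma\in(0,1]$. As $k\to\infty$ and $n/k\to\infty$, the infimum of the factors of lifts of size at most $\binom nk^\gamma$ converges to $\rho_*(\gamma)$.
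\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower} for $\gamma<1$, and is trivial for $\gamma=1$. For the upper bound, note that $\log\binom nk\ge k\log(n/k)$ and $\log n=o(k\log(n/k))$. If $\gamma\le1/3$, use $(I,\sqrt k)$. Otherwise apply Theorem~\ref{thm:upper} with $d=\lfloor\sigma k\rfloor$, where $1/3<\sigma<\gamma$. This gives $\log N\le(\sigma+o(1))k\log(n/k)$. Now let $\sigma\uparrow\gamma$ and $\e\downarrow0$.
\end{proof}

For example, with $\binom nk^{1/2}$ features the limiting optimal variance ratio is $9/5$. Both the plain relaxation and a net of the $(k/2)$-sparse unit vectors give only $2$.

These results concern a single solve of the lifted problem. We leave open the trade-off when one may solve several lifted problems and take the largest value, and the trade-off when $n/k$ stays bounded.

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Preliminaries}\label{sec:prelim}

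We first rescale the lift. From now on its \emph{columns} are the $N$ vectors $\alpha=(\delta/\sqrt k)Me_j$, $j\in[N]$, with repetitions treated as distinct. Let $\nu$ be the measure that gives each column mass $\delta^{-2}$. The norms $\Lone{\cdot}$ and $\Ltwo{\cdot}$ of functions of the column refer to $\nu$. For $c\in\R^n$ put
\[
T(c)\triangleq\frac1{\sqrt k}\max_{|J|=k}\|c_J\|_2,\qquad
H(c)\triangleq\max\Big\{\int f\,\ip\alpha c\,d\nu:\ \Lone f\le1,\ \Ltwo f\le1\Big\}.
\]

\begin{lemma}\label{lem:dual}
The following are equivalent: the lift has factor $\rho$; \eqref{eq:factor} holds for $\phi=\|\cdot\|_A$ whenever $A\succeq0$ has rank one; $T\le H\le\rho T$ on $\R^n$. Moreover,
\begin{equation}\label{eq:dual}
H(c)=\min_{\lambda\ge0}\Big\{\lambda+\Ltwo{(|\ip\alpha c|-\lambda)_+}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $K$ be the convex hull of the $k$-sparse unit vectors, and let $R=\{Mz:\|z\|_2\le1,\|z\|_1\le\delta\}$. Their support functions are $\sqrt k\,T$ and $\sqrt k\,H$ (substitute $f=\delta z$). These are also the values of $\optz$ and $\optm$ for $A=cc^\top$. So the last two statements both say that $K\subseteq R\subseteq\rho K$. These inclusions imply~\eqref{eq:factor}, because $\phi$ is convex and homogeneous.

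The support function of the intersection of two norm balls is the infimal convolution of the dual norms. Thus $H(c)=\min_g\{\|g\|_{L^\infty}+\Ltwo{\ip\alpha c-g}\}$. Minimizing first over $\|g\|_{L^\infty}\le\lambda$ gives~\eqref{eq:dual}.
\end{proof}

We also need a lower tail estimate for Rademacher sums. It is a variant of a bound in~\cite{MS}, and Appendix~\ref{app:rad} contains a proof. Order the coordinates of $\alpha\in\R^n$ by decreasing magnitude, breaking ties by index, and let $\alpha_1^*\ge\dots\ge\alpha_n^*$ be the magnitudes. Put
\[
\Phi_r(\alpha)\triangleq\max\Big\{\sum_{l\le r}\alpha_l^*,\ \Big(r\sum_{l>r}(\alpha_l^*)^2\Big)^{1/2}\Big\}.
\]

\begin{lemma}\label{lem:rad}
Let $\xi$ be uniform in $\{\pm1\}^n$. Then $\Pr(\ip\alpha\xi\ge\frac12\|\alpha\|_2)\ge\frac1{11}$, and $\Pr(\ip\alpha\xi\ge\frac12\Phi_r(\alpha))\ge11^{-r}$ for every $r\in[n]$.
\end{lemma}

\paragraph{Standing assumptions.}
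Suppose that Theorem~\ref{thm:lower} fails. By Lemma~\ref{lem:dual}, there is a sequence of lifts with $k\to\infty$, $n/k\to\infty$,
\[
N\le(en/k)^{\gamma k}\qquad\text{and}\qquad T\le H\le\rho T .
\]
Using the continuity of $\rho_*$, fix $\sigma$ with $\max\{\gamma,\frac13\}<\sigma<1$ and $\e\in\{\frac1{10},\frac1{11},\dots\}$ such that
\begin{equation}\label{eq:contra}
\rho<(1-7\e)\,\rho_*(\sigma).
\end{equation}
All statements in the rest of this section concern sufficiently late terms of the sequence, and $o(1)$ refers to this sequence. ``With high probability'' means with probability $1-o(1)$.

We use the inequality $H\le\rho T$ in two forms. For all $f$ and $c$,
\begin{gather}
\int f\,\ip\alpha c\,d\nu\le\rho\,T(c)\max\{\Lone f,\Ltwo f\},\label{eq:pair}\\
\int_{|\ip\alpha c|\ge4T(c)}\ip\alpha c^2\,d\nu\le16\,T(c)^2.\label{eq:tail}
\end{gather}
The first follows from the definition of $H$. For the second, \eqref{eq:dual} and $\rho\le2$ give $\Ltwo{(|\ip\alpha c|-2T(c))_+}\le2T(c)$, and $|\ip\alpha c|\le2(|\ip\alpha c|-2T(c))$ on the domain of integration.

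\subsection{The Shape of the Columns}

Call a column \emph{tame} if $\|\alpha\|_2\le8$, and \emph{wild} otherwise. A tame column has $\Phi_1(\alpha)\le8$. Let $r(\alpha)$ be the largest $r\in[n]$ such that $\Phi_1(\alpha),\dots,\Phi_r(\alpha)\le8$. Write $\alpha=\alpha^{\rm head}+\alpha^{\rm tail}$, where the head consists of the first $r=r(\alpha)$ coordinates in the order of $\alpha$. Then
\begin{equation}\label{eq:shape}
\|\alpha^{\rm head}\|_1\le8,\qquad\|\alpha^{\rm tail}\|_2^2\le64/r,\qquad\|\alpha^{\rm tail}\|_\infty\le8/r .
\end{equation}

Let $V\subseteq[n]$ satisfy $|V|\ge\e^2n$, and put $q=k/|V|=o(1)$. The \emph{random sparse vector on $V$} is the vector $x$ with independent coordinates that vanishes outside $V$ and has
\[
\Pr(x_i=1)=\Pr(x_i=-1)=q/2,\qquad\Pr(x_i=0)=1-q\qquad(i\in V).
\]
Its support is denoted by $S$. By Chebyshev's inequality, $|S|/k\to1$ in probability. We show that the wild columns and the tails contribute almost nothing to $H(x)$.

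\begin{lemma}\label{lem:negligible}
We have
\[
\E\int_{\rm wild}\ip\alpha x^2\,d\nu=o(1)\qquad\text{and}\qquad\E\int_{\rm tame}\big(|\ip{\alpha^{\rm tail}}x|-\e\big)_+^2\,d\nu=o(1).
\]
\end{lemma}

\begin{proof}
Every $\xi\in\{\pm1\}^n$ has $T(\xi)=1$. Average~\eqref{eq:tail} over $c=\xi$ and apply Lemma~\ref{lem:rad}. Its first part gives $\int_{\rm wild}\|\alpha\|_2^2\,d\nu\le16\cdot44$. Since $\E\ip\alpha x^2\le q\|\alpha\|_2^2$, the first claim follows.

If $r(\alpha)=n$, the tail is zero. If $r(\alpha)=r<n$, then $\Phi_{r+1}(\alpha)>8$. So the second part of Lemma~\ref{lem:rad} gives
\[
\nu\{\alpha\text{ tame}:r(\alpha)=r\}\le11^{r+1}\qquad(r<n).
\]
Choose $\beta\to\infty$ so slowly that $64q\beta^2e^{8\beta}\le1$. Fix a column with $r(\alpha)=r$, and let $Z=\ip{\alpha^{\rm tail}}x$. From~\eqref{eq:shape} and $\cosh y-1\le y^2e^{|y|}$ we get
\[
\E e^{\pm\beta rZ}\le\exp\big(q\beta^2r^2e^{8\beta}\|\alpha^{\rm tail}\|_2^2\big)\le e^r .
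\]
As $y_+^2\le e^{\beta ry}$ for $\beta r\ge1$, this yields $\E(|Z|-\e)_+^2\le2e^{(1-\beta\e)r}$. The second expectation is therefore at most $\sum_{r\ge1}2\cdot11^{r+1}e^{(1-\beta\e)r}=o(1)$.
\end{proof}

\subsection{Finding a Cluster of Columns}

The contribution of the columns with a large entry at coordinate $i$ is measured by
\[
P_i(\lambda)\triangleq\Big(k\int_{\rm tame}(|\alpha_i|-\lambda)_+^2\,d\nu\Big)^{1/2}.
\]
This is a convex function of $\lambda$. For the plain relaxation it equals $(1-\lambda)_+$. The next lemma shows that if it is noticeably smaller, then the lift must contain clusters.

A \emph{subvector} of $x$ is a vector obtained by setting some coordinates of $x$ to zero. Call $s\in\{0,\pm1\}^n$ \emph{$\lambda$-heavy} if $\nu\{\alpha:|\ip\alpha s|\ge\lambda\}\ge k$.

\begin{lemma}[Clusters]\label{lem:cluster}
Let $|V|\ge\e^2n$ and $\lambda\in[0,1]$, and suppose that $\lambda+P_i(\lambda)\le1-4\e$ for all $i\in V$. With high probability, the random sparse vector on $V$ has a $\lambda$-heavy subvector $s$ with $\|s\|_0\le\sigma k$.
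\end{lemma}

\begin{proof}
Fix a tame column $\alpha$. Let $n_l$ be the number of elements of $S$ among its first $l$ coordinates, and let $l_0$ be the largest $l\in\{0,\dots,r(\alpha)\}$ with $n_l\ge\e l/8$. Let $J=J(\alpha,x)$ be the set of elements of $S$ among the first $l_0$ coordinates, and let $j=|J|$. Then
\begin{equation}\label{eq:window}
J\text{ lies among the first }8j/\e\text{ coordinates in the order of }\alpha .
\end{equation}
For $l_0<l\le r(\alpha)$ we have $n_l-n_{l_0}<\e(l-l_0)/8$. By summation by parts, the head coordinates in $S\setminus J$ have total magnitude at most $(\e/8)\|\alpha^{\rm head}\|_1\le\e$.

Call a tame column \emph{exceptional} if $j\ge2$ and $|\ip\alpha{x_J}|>\lambda+\e$, and let $\mathcal X$ be the set of these columns. Every tame column satisfies
\[
\big(|\ip\alpha x|-\lambda-3\e\big)_+\le\max_{i\in S}(|\alpha_i|-\lambda)_++8\cdot\mathbf 1_{\mathcal X}+\big(|\ip{\alpha^{\rm tail}}x|-\e\big)_+ .
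\]
Use the threshold $\lambda+3\e$ in~\eqref{eq:dual}. By Lemma~\ref{lem:negligible} and Markov's inequality, with high probability
\[
1-o(1)\le T(x)\le H(x)\le\lambda+3\e+\sqrt{|S|/k}\,(1-4\e-\lambda)+8\sqrt{\nu(\mathcal X)}+o(1).
\]
Hence, with high probability,
\begin{equation}\label{eq:manyexc}
\nu(\mathcal X)\ge\e^2/100 .
\end{equation}

We now estimate $\nu(\mathcal X)$ from above by the following count. Fix $p\le j$. Suppose that each $s\in\{0,\pm1\}^V$ with $\|s\|_0=p$ is assigned a deterministic set of columns $\mathcal E_s$ with $\nu(\mathcal E_s)\le\mu$. Consider the tame columns that have $|J|=j$ and lie in $\mathcal E_s$ for some such subvector $s$ of $x_J$. Their expected measure is at most
\begin{equation}\label{eq:count}
\frac{(2|V|)^p}{p!}\cdot\mu\cdot\Big(\frac q2\Big)^p\cdot2^{8j/\e}q^{j-p}=\mu\,\frac{k^p}{p!}\,2^{8j/\e}q^{j-p}.
\end{equation}
Indeed, the first factor bounds the number of vectors $s$, and the third is the probability that $s$ is a subvector of $x$. The last bounds the probability that $S$ has $j-p$ further elements in the window~\eqref{eq:window} of a given column. We split the values of $j$ into three ranges.

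\paragraph{Range A: $j>\sigma k$.}
By~\eqref{eq:window} and a union bound, the probability that any tame column is in this range is at most
\[
N\sum_{j>\sigma k}(2^{8/\e}q)^j\le2\Big(\frac{en}k\Big)^{\gamma k}\Big(\frac{2^{8/\e}k}{\e^2n}\Big)^{\sigma k}=o(1),
\]
because $\sigma>\gamma$. This is the only place where the size of the lift is used.

\paragraph{Range B: $2\le j\le\e^2k/64$.}
Put $y=16j^2/(\e^2k)\le j/4$ and $p=\lceil y\rceil\le j/2$. For an exceptional column, keep the $p$ terms of $\ip\alpha{x_J}$ that are largest in the direction of its sign. This gives a subvector $s$ with
\[
|\ip\alpha s|\ge\e p/j\ge4\sqrt{p/k}=4T(s).
\]
Let $\mathcal E_s=\{\alpha:|\ip\alpha s|\ge\e p/j\}$. By~\eqref{eq:tail} we may take $\mu=y/p$. Since $y>p-1$, we have $y^{p-1}\ge(p-1)!$, and so
\[
\frac yp\cdot\frac{k^p}{p!}\le\frac{(ky)^p}{(p!)^2}\le e^{2\sqrt{ky}}=e^{8j/\e}.
\]
By~\eqref{eq:count}, the exceptional columns in this range have expected measure at most $\sum_{j\ge2}((2e)^{8/\e}\sqrt q)^j=o(1)$.

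\paragraph{Range C: $\e^2k/64<j\le\sigma k$.}
Put $p=\lceil j/(1+\e)\rceil$, so that $j-p\ge\e j/2\ge\e^3k/128$. Keeping the best $p$ terms as before, an exceptional column gives a subvector $s$ with
\[
|\ip\alpha s|\ge(\lambda+\e)/(1+\e)\ge\lambda .
\]
Let $\mathcal E_s=\{\alpha:|\ip\alpha s|\ge\lambda\}$ if $s$ is not $\lambda$-heavy, and $\mathcal E_s=\emptyset$ otherwise. Apply~\eqref{eq:count} with $\mu=k$ and sum over $j$. The exceptional columns in this range whose subvector is not $\lambda$-heavy have expected measure at most
\[
k^2e^k2^{8k/\e}q^{\e^3k/128}=o(1).
\]

Comparing the three ranges with~\eqref{eq:manyexc}, with high probability some exceptional column in Range C has a $\lambda$-heavy subvector. This subvector has $p\le\sigma k$ nonzero entries.
\end{proof}

\subsection{Spending the Two Budgets on Different Coordinates}

The first way of overshooting combines a function that is cheap in $L^1$ with a sum of functions that is cheap in $L^2$.

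\begin{lemma}\label{lem:spike}
Let $c^1,\dots,c^L\in\{0,1\}^n$ have disjoint supports, none of which contains $i$. Let $F_0,\dots,F_L$ be functions and $t,u\ge0$ numbers such that
\[
\Ltwo{F_0}\le1,\quad\sqrt k\int F_0\,\alpha_i\,d\nu\ge t,\quad\sum_{l\ge1}\Lone{F_l}\le1,\quad\sum_{l\ge1}\int F_l\,\ip\alpha{c^l}\,d\nu\ge u .
\]
Then $\sqrt{t^2+u^2}\le\rho\big(1+\Lone{F_0}+(\sum_{l\ge1}\Ltwo{F_l}^2)^{1/2}\big)$.
\end{lemma}

\begin{proof}
Take independent uniform signs $\xi_0,\dots,\xi_L$. Put $F=\sum_{l\ge0}\xi_lF_l$ and $c=\xi_0t\sqrt k\,e_i+u\sum_{l\ge1}\xi_lc^l$. Then $T(c)\le\sqrt{t^2+u^2}$ and $\E\int F\ip\alpha c\,d\nu\ge t^2+u^2$. Both norms of $F$ are at most $1+\Lone{F_0}+\Ltwo{\sum_{l\ge1}\xi_lF_l}$. Now take expectations in~\eqref{eq:pair}.
\end{proof}

We apply this to functions attached to single coordinates, after passing to a set $V$ on which these functions behave alike.

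\begin{lemma}\label{lem:coords}
There are a set $V\subseteq[n]$ with $|V|\ge\e^2n$, numbers $\lambda,w\in[\e,1]$ and $t\in[0,1]$, and functions $f_i$ for $i\in V$, such that:
\begin{enumerate}
\item $\lambda+P_i(\lambda)\le1-4\e$ for all $i\in V$;
\item $\Ltwo{f_i}^2\le1/k$, $\Lone{f_i}\le w/k$ and $\int f_i\,\alpha_i\,d\nu\ge t/k$ for all $i\in V$;
\item $\sum_{i\in V}|f_i|\le16/\e^2$ at every column;
\item $t+\lambda(1-w)\ge1-7\e$;
\item $\sqrt{t^2+(t/w)^2}\le\rho+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\theta\ge\e$, let $f_{i,\theta}=\sign(\alpha_i)(|\alpha_i|-\theta)_+/(P_i(\theta)+\e)$ on tame columns, and $f_{i,\theta}=0$ on wild ones. Then $\Ltwo{f_{i,\theta}}^2\le1/k$ and
\begin{equation}\label{eq:value}
k\int f_{i,\theta}\,\alpha_i\,d\nu=\frac{P_i(\theta)^2}{P_i(\theta)+\e}+\theta k\Lone{f_{i,\theta}}\ge P_i(\theta)-\e+\theta k\Lone{f_{i,\theta}} .
\end{equation}

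Put $g_i(\theta)=\theta+P_i(\theta)$. We claim that $g_i(\e)<1-4\e$ for every $i\in[n]$. Suppose not, and let $F_0=\sqrt k\,f_{i,\e}$. By~\eqref{eq:value}, $\sqrt k\int F_0\alpha_i\,d\nu\ge1-6\e$. By Cauchy--Schwarz and~\eqref{eq:tail} with $c=e_i$,
\[
\Lone{F_0}\le\nu\{\alpha:|\alpha_i|>\e\}^{1/2}\le4/(\e\sqrt k).
\]
Let $c^1,\dots,c^L$ be the indicator vectors of $L=\lfloor(n-1)/k\rfloor$ disjoint $k$-sets that avoid $i$. Then $H(c^l)\ge T(c^l)=1$. Let $F_l$ be $1/L$ times a maximizer in the definition of $H(c^l)$. Lemma~\ref{lem:spike} gives $\sqrt{(1-6\e)^2+1}\le\rho+o(1)$. This contradicts~\eqref{eq:contra}, since $\rho_*(\sigma)\le\sqrt2$, and the claim follows.

The function $g_i$ is convex and $g_i(1)\ge1$. So there is $\lambda_i\in(\e,1)$ with $g_i(\lambda_i)=1-4\e$, and $g_i\le1-4\e$ on $[\e,\lambda_i]$. Put $f_i=f_{i,\lambda_i}$ and $w_i=k\Lone{f_i}$. If $P_i(\lambda_i)=0$, then $w_i=0$. Otherwise $g_i$ is differentiable at $\lambda_i$, and convexity gives
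\[
0\le g_i'(\lambda_i)=1-\frac k{P_i(\lambda_i)}\int_{\rm tame}(|\alpha_i|-\lambda_i)_+\,d\nu\le1-w_i .
\]
Thus $w_i\in[0,1]$ in both cases. By the pigeonhole principle there are multiples $\lambda,w\in[\e,1]$ of $\e$, and a set $V$ with $|V|\ge\e^2n$, such that $\lambda_i\in[\lambda,\lambda+\e]$ and $w_i\in[w-\e,w]$ for all $i\in V$. Item 1 follows.

For $i\in V$, the quantity $k\int f_i\alpha_i\,d\nu$ is nonnegative, and by~\eqref{eq:value} it is at least
\[
1-5\e-\lambda_i(1-w_i)\ge1-7\e-\lambda(1-w).
\]
So items 2 and 4 hold with $t=(1-7\e-\lambda(1-w))_+$. Item 3 follows from $|f_i|\le(|\alpha_i|-\e)_+/\e\le\alpha_i^2/(4\e^2)$ and tameness.

For item 5, fix $i\in V$ and apply Lemma~\ref{lem:spike} with $u=t/w$, $F_0=\sqrt k\,f_i$, and
\[
c^l=e_l,\qquad F_l=\frac k{w(|V|-1)}\,f_l\qquad(l\in V\setminus\{i\}).
\]
Here $\Lone{F_0}\le k^{-1/2}$ and $\sum_l\Ltwo{F_l}^2\le k/(w^2(|V|-1))=o(1)$.
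\end{proof}

\subsection{Spending the Two Budgets on the Same Coordinates}

Fix $V,\lambda,w,t$ and the $f_i$ from Lemma~\ref{lem:coords}, and let $S$ be the support of the random sparse vector on $V$. We want to add the functions $f_i$ with the signs of a heavy vector. These signs cannot be randomized, so we need bounds on the cross terms that hold for all signs. Put $G_{ij}=\int f_i\,\alpha_j\,d\nu$ and
\[
\Gamma(S)\triangleq\sum_{i\ne j\in S}\int|f_if_j|\,d\nu,\qquad
\Delta(S)\triangleq\max_{s\in\{0,\pm1\}^S}\Big|\sum_{i\ne j\in S}s_is_jG_{ij}\Big| .
\]

\begin{lemma}\label{lem:interaction}
$\E\,\Gamma(S)=o(1)$ and $\E\,\Delta(S)=o(1)$.
\end{lemma}

\begin{proof}
Items 2 and 3 give $\E\,\Gamma(S)\le q^2\int(\sum_{i\in V}|f_i|)^2d\nu\le16q/\e^2$.

For disjoint $U,U'\subseteq V$, let $B(U,U')$ be the maximum of $\sum_{i\in U,j\in U'}y_ic_jG_{ij}$ over sign vectors $y$ on $U$ and $c$ on $U'$. Split $V=V'\cup V''$ uniformly at random, independently of $S$. Each ordered pair $i\ne j$ lands in $V'\times V''$ with probability $1/4$, so
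\[
\E\,\Delta(S)\le4\,\E\,B(S\cap V',S\cap V'').
\]
Condition on the split and on $U=S\cap V'$, and put $F=\sum_{i\in U}|f_i|$. Let $L=\lfloor1/q\rfloor$. Form disjoint sets $S_1,\dots,S_L\subseteq V''$ by placing the elements independently, in each set with probability $q$. Every $S_l$ has the conditional law of $S\cap V''$.

Let $y^l,c^l$ attain $B(U,S_l)$, and put $F_l=\sum_{i\in U}y_i^lf_i$. Then $|F_l|\le F$. For independent uniform signs $\xi_l$, we have $T(\sum_l\xi_lc^l)\le1$, and $\E_\xi(\sum_l\xi_lF_l)^2\le LF^2$ at every column. So~\eqref{eq:pair} gives
\[
\sum_{l=1}^LB(U,S_l)=\E_\xi\int\Big(\sum_l\xi_lF_l\Big)\Big\langle\alpha,\sum_l\xi_lc^l\Big\rangle d\nu\le2\sqrt L\,\big(\Lone F+\Ltwo F\big).
\]
Finally, $\E\Lone F\le1$ by item 2, and $\Ltwo F^2\le16\e^{-2}\Lone F$ by item 3. Dividing by $L$ and taking expectations, we obtain $\E\,\Delta(S)\le8(1+4/\e)/\sqrt L=o(1)$.
\end{proof}

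Let $b=\min\{1,\lambda w/t\}$, with $b=1$ if $t=0$. Note that $t(1-b)=(t-\lambda w)_+$. The second way of overshooting gives the following inequality.

\begin{lemma}\label{lem:aligned}
$1-7\e\le\rho\sqrt{\sigma+(1-\sigma)(1-b)^2}+o(1)$.
\end{lemma}

\begin{proof}
By item 1 and Lemmas~\ref{lem:cluster} and~\ref{lem:interaction}, some outcome of $x$ has $\Gamma(S)=o(1)$, $\Delta(S)=o(1)$, and a $\lambda$-heavy subvector $s$ with $\|s\|_0=\tau k$, where $\tau\le\sigma$. Let $\mathcal E=\{\alpha:|\ip\alpha s|\ge\lambda\}$, and pick $i_0\in V$ outside the support of $s$. Define
\[
F_1=\frac{\sign\ip\alpha s}{\nu(\mathcal E)}\,\mathbf 1_{\mathcal E},\qquad F_2=\sum_is_if_i,\qquad F_3=\sqrt{(1-\tau)k}\;f_{i_0}.
\]
For a uniform sign $\xi$, put
\[
F=(1-\tau w)F_1+F_2+\xi F_3,\qquad c=s+\xi(1-b)\sqrt{(1-\tau)k}\;e_{i_0}.
\]

We first bound the norms. By item 2, $\Lone F\le(1-\tau w)+\tau w+k^{-1/2}$. Since $\nu(\mathcal E)\ge k$, we have $\Ltwo{F_1}\le k^{-1/2}$. Items 2 and 3 give
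\[
\Ltwo{F_2}^2\le\tau+\Gamma(S),\qquad\Ltwo{F_3}^2\le1-\tau,\qquad\int|F_2F_3|\,d\nu\le16\e^{-2}k^{-1/2}.
\]
So both norms of $F$ are at most $1+o(1)$. Also,
\[
T(c)^2\le\tau+(1-\tau)(1-b)^2\le\sigma+(1-\sigma)(1-b)^2 .
\]

On the other hand, items 2 and 4 give
\begin{align*}
\E_\xi\int F\,\ip\alpha c\,d\nu&\ge(1-\tau w)\lambda+\tau t-\Delta(S)+(1-\tau)(1-b)t\\
&\ge\lambda+(t-\lambda w)-o(1)\ \ge\ 1-7\e-o(1).
\end{align*}
The lemma now follows from~\eqref{eq:pair}.
\end{proof}

\subsection{Conclusion of the Proof of Theorem~\ref{thm:lower}}

Let $b_\sigma=2\sigma/(1+\sigma)<1$. Since $\sigma=b_\sigma/(2-b_\sigma)$ and $\sigma>1/3$,
\[
\sigma+(1-\sigma)(1-b_\sigma)^2=b_\sigma^2+(1-b_\sigma)^2=\rho_*(\sigma)^{-2}.
\]
If $b\ge b_\sigma$, then Lemma~\ref{lem:aligned} gives $1-7\e\le\rho/\rho_*(\sigma)+o(1)$.

If $b<b_\sigma$, put $u=t/w\ge t$. Then $\lambda=ub$ and $\lambda w=tb$. Items 4 and 5 of Lemma~\ref{lem:coords} and the Cauchy--Schwarz inequality give
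\[
1-7\e\le ub+t(1-b)\le ub_\sigma+t(1-b_\sigma)\le\frac{\sqrt{t^2+u^2}}{\rho_*(\sigma)}\le\frac\rho{\rho_*(\sigma)}+o(1).
\]
Both cases contradict~\eqref{eq:contra}, which proves the theorem.\qed

\medskip
The proof never uses that the columns have equal mass. So Theorem~\ref{thm:lower} also holds if $\|z\|_1\le\delta$ is replaced by $\sum_j\omega_j|z_j|\le1$ with arbitrary weights $\omega_j>0$. In that case the $j$-th column is $Me_j/(\omega_j\sqrt k)$, and it has mass $\omega_j^2$.

\section{Proof of Theorem~\ref{thm:upper}}

We keep the notation $T$, $H$, $\nu$ and Lemma~\ref{lem:dual}, and drop the standing assumptions of Section~\ref{sec:prelim}. The parameters are chosen so that both cases of the preceding proof are tight:
\[
\sigma=\frac dk,\quad b=\frac{2\sigma}{1+\sigma},\quad a=1-b,\quad\rho=\frac1{\sqrt{a^2+b^2}}=\rho_*(\sigma),\quad u=\rho^2b,\quad t=\rho^2a .
\]
Since $1/3\le\sigma<1$, we have $0<a\le b$. The following relations are checked by substitution.

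\begin{observation}\label{obs}
We have $u^2+t^2=\rho^2$, $ub+ta=1$, $b^2/\sigma=1-a^2$ and $1-\sigma\le2a$. Moreover,
\[
u-1=\rho^2a(b-a),\qquad1-t=\rho^2b(b-a),\qquad t-a=2ua^2 .
\]
In particular, $a+a^2\le t\le1\le u$.
\end{observation}

For a vector $v$ of any length, put
\[
D_\theta(v)\triangleq\Big(\frac1k\sum_i(|v_i|-\theta)_+^2\Big)^{1/2},\qquad W(v)\triangleq\frac1k\sum_i\psi(v_i),
\]
where $\psi(y)=y^2-(|y|-1)_+^2$ is the Huber function. Both $D_\theta$ and $W$ are convex, and non-decreasing in each $|v_i|$. Hence
\[
\mathcal C\triangleq\big\{v\in\R^d:\ W(v)+\rho^2\,(bD_1(v)-a)_+^2\le1\big\}
\]
is the unit ball of a norm $\|\cdot\|_{\mathcal C}$ that is invariant under permutations and sign changes. For $c\in\R^n$ define
\[
\Theta(c)\triangleq\max_{|J|=d}\|c_J\|_{\mathcal C},\qquad H_0(c)\triangleq\min_{\theta\ge\Theta(c)}\{u\theta+tD_\theta(c)\}.
\]
We show that $T\le H_0\le\rho T$, and then build a lift whose function $H$ is close to $H_0$.

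In the next two proofs we may assume that $c\ne0$ and $c_1\ge\dots\ge c_n\ge0$. Write $v=(c_1,\dots,c_d)$ and $\bar c=(c_1,\dots,c_k)$. Then $\Theta(c)=\|v\|_{\mathcal C}>0$ and $T(c)^2=W(\bar c)+D_1(\bar c)^2$.

\begin{proposition}\label{prop:up}
$H_0(c)\le\rho\,T(c)$ for all $c\in\R^n$.
\end{proposition}

\begin{proof}
Scale $c$ so that $\max\{\Theta(c),c_k\}=1$, and put $D=D_1(c)=D_1(\bar c)$. The choice $\theta=1$ gives
\[
H_0(c)^2\le(u+tD)^2=\rho^2\big(1+D^2-\rho^2(bD-a)^2\big).
\]
So it suffices to show that $W(\bar c)+\rho^2(bD-a)^2\ge1$. If $c_k=1$, then $W(\bar c)\ge1$. Otherwise $v$ lies on the boundary of $\mathcal C$, and the inequality follows from $W(\bar c)\ge W(v)$ and $D\ge D_1(v)$.
\end{proof}

\begin{proposition}\label{prop:down}
$T(c)\le H_0(c)$ for all $c\in\R^n$.
\end{proposition}

\begin{proof}
Scale $c$ so that the minimum defining $H_0(c)$ is attained at $\theta=1$. Then $v\in\mathcal C$. Put $D=D_1(\bar c)\le D_1(c)$. It suffices to show that $T(c)\le u+tD$.

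Suppose first that $bD\le a$. The triangle inequality gives $T(c)\le1+D$, and by Observation~\ref{obs},
\[
u+tD-(1+D)=\rho^2(b-a)(a-bD)\ge0 .
\]

Now suppose that $x\triangleq bD-a>0$, and put $y=(bD_1(v)-a)_+\le x$. Since $v$ contains the $d$ largest entries and lies in $\mathcal C$,
\begin{equation}\label{eq:W}
b^2W(\bar c)\le b^2W(v)/\sigma\le(1-a^2)(1-\rho^2y^2).
\end{equation}
For the same reason, $\psi(c_d)\le W(v)/\sigma\le1/\sigma=\psi(1/b)$. Thus $(c_i-1)_+\le a/b$ for $i>d$, and
\[
(x+a)^2=b^2D^2\le b^2D_1(v)^2+(1-\sigma)a^2\le(y+a)^2+2a^3 .
\]
This gives $x-y\le a^2$, and hence $x^2\le y^2+2a^2x$. Using Observation~\ref{obs} again,
\begin{align*}
b^2\big((u+tD)^2-D^2\big)&=(1+tx)^2-(x+a)^2\\
&=1-a^2+2(t-a)x-(1-t^2)x^2\\
&\ge1-a^2+2a^2x-(1-a^2)(y^2+2a^2x)\\
&\ge(1-a^2)(1-y^2).
\end{align*}
By~\eqref{eq:W} and $\rho\ge1$, the last expression is at least $b^2W(\bar c)$. Therefore $(u+tD)^2\ge W(\bar c)+D^2=T(c)^2$.
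\end{proof}

It remains to construct the lift. By the standard volume bound, the polar body $\mathcal C^\circ$ has an $\e$-net $\mathcal N\subseteq\mathcal C^\circ$, in its own norm, with $|\mathcal N|\le(3/\e)^d$. Let $\mathcal P\subseteq\R^n$ consist of all vectors of $\mathcal N$ placed on all $d$-subsets of $[n]$. Then
\begin{equation}\label{eq:net}
(1-\e)\Theta(c)\le\max_{p\in\mathcal P}|\ip pc|\le\Theta(c).
\end{equation}
Let $M$ consist of the vectors $te_1,\dots,te_n$, together with $\lceil4k^3/\e^2\rceil$ copies of $tp$ for each $p\in\mathcal P$. Let
\[
\delta=\frac ut\sqrt k=\frac{2d\sqrt k}{k-d}\le2k^{3/2}.
\]
This lift has the required size. Its rescaled columns are the vectors $ue_i$, each of mass $t^2/(u^2k)$, and the vectors $up$, each of total mass $\mu\ge\e^{-2}$. With $\lambda=u\theta$, formula~\eqref{eq:dual} becomes
\[
H(c)=\min_{\theta\ge0}\Big\{u\theta+\Big(t^2D_\theta(c)^2+\mu u^2\sum_{p\in\mathcal P}(|\ip pc|-\theta)_+^2\Big)^{1/2}\Big\}.
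\]
The sum vanishes for $\theta\ge\Theta(c)$, so $H\le H_0$. Conversely, let $\theta$ attain this minimum. By~\eqref{eq:net}, $u((1-\e)\Theta(c)-\theta)\le\e H(c)$. Since $u\Theta(c)$ and $H(c)$ are both at most $H_0(c)$, we get $u\Theta(c)\le u\theta+2\e H_0(c)$. Therefore
\[
H_0(c)\le u\max\{\theta,\Theta(c)\}+tD_\theta(c)\le H(c)+2\e H_0(c).
\]
Propositions~\ref{prop:up} and~\ref{prop:down} now give $(1-2\e)T\le H\le\rho T$. By Lemma~\ref{lem:dual}, the lift $(M/(1-2\e),\delta)$ has factor $\rho/(1-2\e)$, as claimed in Theorem~\ref{thm:upper}.\qed

\appendix
\bigskip
\noindent{\LARGE\textbf{Appendix}}

\section{Proof of Lemma~\ref{lem:rad}}\label{app:rad}

Both claims are trivial for $\alpha=0$. Otherwise, the variable $Z=\ip\alpha\xi$ is symmetric, with $\E Z^2=\|\alpha\|_2^2$ and $\E Z^4\le3\|\alpha\|_2^4$. The Paley--Zygmund inequality gives $\Pr(Z^2\ge\frac14\|\alpha\|_2^2)\ge\frac3{16}$. Hence $\Pr(Z\ge\frac12\|\alpha\|_2)\ge\frac3{32}>\frac1{11}$.

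For the second claim, write $\alpha=\alpha^1+\dots+\alpha^r$, where $\alpha^l$ keeps the coordinates in positions $l,l+r,l+2r,\dots$ of the order of $\alpha$. Clearly $\|\alpha^l\|_2\ge\alpha_l^*$. For each $i\ge0$, the magnitude in position $l+ir$ is at least each of those in positions $(i+1)r+1,\dots,(i+2)r$. So we also have $\|\alpha^l\|_2^2\ge\frac1r\sum_{p>r}(\alpha_p^*)^2$. It follows that $\sum_l\|\alpha^l\|_2\ge\Phi_r(\alpha)$.

The $r$ events $\ip{\alpha^l}\xi\ge\frac12\|\alpha^l\|_2$ are independent, and each has probability at least $1/11$. When they all occur, $\ip\alpha\xi\ge\frac12\Phi_r(\alpha)$.\qed

\end{document}
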